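\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pin}{p_{\rm in}}
\newcommand{\pfin}{p_{\rm fin}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bV}{\mathbf V}
\newcommand{\bs}{\mathbf s}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Fix}{Fix}
\allowdisplaybreaks

\title{\textbf{Global Convergence of Sinkhorn Algorithms for the Mean-Field Schr\"odinger Bridge at Arbitrary Interaction Strength}}
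\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field Schr\"odinger bridge (MFSB) is the least costly way to steer a population of interacting diffusions between two prescribed distributions. For this nonconvex problem, Eldesoukey, Chen and Halder introduced a nested Sinkhorn algorithm. They proved local convergence for weak interaction, assuming regularity and stability bounds on the unknown Schr\"odinger factors. We show that their algorithm, run with one reaction update per outer step, conserves an identity which makes every iterate a classical bridge with a bounded state cost. This gives global geometric convergence under an explicit condition on the interaction alone. We then remove the smallness condition by damping. For every interaction strength and every initial state cost, the damped iterates are feasible and have nonincreasing cost. For compactly supported or Gaussian-type marginals, the whole sequence converges in the Hilbert metric to a solution of the mean-field Schr\"odinger system, at a geometric or polynomial rate. An example shows that the undamped iteration can oscillate forever.
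\end{abstract}

\section{Introduction}
\noindent\textbf{The problem.} A large population of agents in $\R^d$, with noise strength $\sigma>0$, pair potential $\sigma^2W$ and common feedback $u$, has a density $p_t$ governed by a McKean--Vlasov equation. Given probability densities $\pin,\pfin$, the MFSB problem is
\begin{subequations}\label{MFSB}
\begin{align}
&\underset{u,p}{\text{minimize}}\quad \frac12\int_0^1\!\!\int_{\R^d}|u_t|^2p_t\dd x\dd t,\\
&\text{subject to}\quad \partial_tp_t+\nabla\cdot\big(p_t(\sigma u_t-\sigma^2\nabla W*p_t)\big)=\frac{\sigma^2}{2}\Delta p_t,\qquad p_0=\pin,\quad p_1=\pfin .
\end{align}
\end{subequations}
The scaling of $W$ is that of \cite{ECH}. Our standing assumptions are:
\begin{enumerate}[label=\textbf{A\arabic*},nosep]
\item $W\in\mathscr C^2(\R^d)$ is even and nonconstant, and its Hessian is bounded above.
\item $G:=\|\nabla W\|_\infty$ and $D:=\osc\Delta W=\sup\Delta W-\inf\Delta W$ are finite.
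\item $\pin$ and $\pfin$ have finite entropy and finite second moments.
\end{enumerate}
We measure the \emph{interaction strength} by
\begin{equation}\label{kappa}
\kappa:=\sigma^2\big(D/2+3G^2\big).
\end{equation}

\noindent\textbf{Related works.} Backhoff et al.\ \cite{BCGL} proved that \eqref{MFSB} has a solution and derived its optimality system. Chen \cite{Chen} discretized the problem and applied a Kullback--Leibler proximal gradient method, which reaches stationarity at a sublinear rate.

The closest work is that of Eldesoukey, Chen and Halder \cite{ECH}, who solve the optimality system by three nested loops. Their Theorems~1--3 give convergence on a compact domain with Dirichlet data, for initial guesses near a fixed point that is assumed to exist. These theorems require $\|W\|_\infty<1/4$. They also assume five sets of bounds on the densities and on the solution maps (B2--B4 and H1--H2 there), and the normalization of the limit must be checked afterwards. The analysis of damping is left open in \cite{ECH}. The scheme has since been extended to kinetic models \cite{Kin}, with a continuation heuristic for strong interaction. For a neural solver, \cite{IKL} proves stability under a small-gain condition. We know of no earlier global convergence theorem for a Sinkhorn method for \eqref{MFSB}.

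Schr\"odinger problems with a mean-field running cost are studied in \cite{WY}, for their long-time behavior. Iterations that solve a linearized entropic problem at each step have been analyzed without marginal constraints \cite{LM}, for Gromov--Wasserstein problems \cite{RGK}, and for bridges on graphs \cite{Bal}. Our damping is a continuous-time relative of the proximal step in \cite{Chen}. Our last theorem uses the method of {\L}ojasiewicz and Simon \cite{Loj,Sim} in the discrete form of \cite{AB}. That method was applied to the uncontrolled McKean--Vlasov flow in \cite{CJS}.

\medskip
\noindent\textbf{Motivation.} A mean-field solver is most needed when the interaction is too strong to be treated as a perturbation. For instance, both numerical examples of \cite{ECH} have $\|W\|_\infty>3$, so the existing theory covers neither. One would also like hypotheses that can be read off from the data.

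\medskip
\noindent\textbf{Contributions.} All results are on $\R^d$, and none assumes bounds on the unknowns.
\begin{itemize}[nosep]
\item We find a conserved identity for the algorithm of \cite{ECH} with a single pass of its intermediate loop. It implies that every iterate is exactly normalized (Sec.~\ref{sec:alg}).
\item For $\kappa<1$, this algorithm converges globally to the unique MFSB, with error at most $4\kappa^{k/2}$ in every dimension and for all marginals (Theorem~\ref{thm:weak}). The smallness conditions of \cite{ECH} imply $\kappa<1$. Theorem~\ref{thm:nested} treats any number of passes.
\item For \emph{every} $\kappa$, a damped algorithm decreases the cost and satisfies a dimension-free residual bound (Theorem~\ref{thm:descent}). Our main result, Theorem~\ref{thm:main}, is that its iterates converge from every initialization, with a rate, for compactly supported or Gaussian-type marginals. This covers the data of both examples in \cite{ECH}. Without damping, convergence can fail (Sec.~\ref{sec:ex}).
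\end{itemize}

\section{Conditions for Optimality}
Let $X$ be the canonical process on $\mathscr C([0,1];\R^d)$. Let $R$ be the law of $X_0+\sigma B$, where $X_0\sim\pin$ and $B$ is a standard Brownian motion. Let $\Pi$ be the set of path laws with endpoint marginals $\pin,\pfin$, and let $H$ denote relative entropy. A \emph{flow} is a weakly continuous curve of probability measures, and $p$ denotes the marginal flow of a path law $P$. We write
\[
\|V\|:=\sup_{t,x}|V_t(x)|,\qquad |p-p'|:=\sup_t\|p_t-p_t'\|_1\le\|P-P'\|_1,\qquad \langle V,p\rangle:=\int_0^1\!\!\int V_t\dd p_t\dd t,
\]
where $\|\cdot\|_1$ is the total variation norm. Pinsker's inequality reads $H(P|P')\ge\frac12\|P-P'\|_1^2$. We put $\cV:=\mathscr C_b([0,1]\times\R^d)$ and abbreviate $\int_s^tV_r(X_r)\dd r$ to $\int_s^tV$. Linear parabolic equations with nonnegative data are always solved by the Feynman--Kac formula.

We first recall the facts we need about bridges with a state cost.

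\begin{proposition}\label{prop:SB}
Let $V$ be bounded and Borel.
\begin{enumerate}[label=(\roman*),nosep]
\item The functional $H(P|R)+\langle V,p\rangle$ has a unique minimizer $P^V$ on $\Pi$, with finite value $S(V)$, and
\begin{equation}\label{pyth}
H(P|R)+\langle V,p\rangle\ge S(V)+H(P|P^V)\qquad\forall P\in\Pi .
\end{equation}
\item $P^V$ is the only law in $\Pi$ of the form $g_0(X_0)g_1(X_1)e^{-\int_0^1V}R$. The system
\begin{equation}\label{linear}
\partial_tf+\tfrac{\sigma^2}{2}\Delta f=Vf,\qquad -\partial_t\hat f+\tfrac{\sigma^2}{2}\Delta\hat f=V\hat f,\qquad f_0\hat f_0=\pin,\quad f_1\hat f_1=\pfin
\end{equation}
has a solution $(f^V,\hat f^V)$, unique up to $(cf,\hat f/c)$, and $p^V_t=f^V_t\hat f^V_t$.
\item Under $P^V$, the process has drift $\sigma^2\nabla\log f^V$ and its time reversal has drift $\sigma^2\nabla\log\hat f^V$. Both belong to $L^2(p^V_t\dd x\dd t)$.
\end{enumerate}
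\end{proposition}

By A3, mixing Brownian bridges over $\pin\otimes\pfin$ gives a law of finite entropy. Part (i) is then \cite[Theorems 2.1 and 2.2]{Csi}, and (ii) is \cite[Theorem 2.1]{Nutz} applied to the law of $(X_0,X_1)$. For (iii), $f^V$ is within a factor $e^{\pm\|V\|}$ of a positive solution of the backward heat equation. By interior parabolic estimates, it lies in $W^{1,2}_{q,\rm loc}((0,1)\times\R^d)$ for all $q<\infty$. The It\^o--Krylov formula \cite{Kry} for the martingale $f^V_t(X_t)e^{-\int_0^tV}$ and Girsanov's theorem identify the drift, which is square integrable because $H(P^V|R)<\infty$ \cite{Leo}. By A3, the reversed law has finite entropy relative to Brownian motion started from $\pfin$, so the same argument applies to $\hat f^V$.

If $P\in\Pi$ and $H(P|R)<\infty$, then $X$ has an adapted drift $\beta$ under $P$, and $H(P|R)=\frac1{2\sigma^2}\E\int_0^1|\beta_t|^2\dd t$ \cite{Leo}. By \cite[Lemma 1.1, Theorems 1.2 and 1.3]{BCGL}, problem \eqref{MFSB} is equivalent to minimizing
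\[
J(P):=\frac1{2\sigma^2}\,\E\int_0^1|\beta_t+\sigma^2\nabla U_t(X_t)|^2\dd t,\qquad U_t:=W*p_t,
\]
over such $P$. In particular, every $V\in\cV$ yields a feasible pair $(u^V,p^V)$ for \eqref{MFSB} with cost $J(P^V)$, where
\[
u^V:=\sigma\nabla\log f^V+\sigma\nabla W*p^V .
\]
For a flow $p$, and $q$ either a flow or $0$, define $\Phi(p,q)\in\cV$ by
\begin{equation}\label{Phi}
\Phi(p,q)_t(x):=\frac{\sigma^2}{2}|\nabla W*p_t|^2(x)-\sigma^2\Delta W*p_t(x)-\sigma^2\!\int\nabla W(x-y)\cdot(\nabla W*q_t)(y)\,p_t(\mathrm dy).
\end{equation}
Set $\cT(V):=\Phi(p^V,p^V)$, and let $\Fix\cT$ be the set of fixed points of $\cT:\cV\to\cV$.

\begin{lemma}\label{lem:est}
There is a constant $c_0$ such that, for $P\in\Pi$ with $H(P|R)<\infty$,
\begin{equation}\label{cost}
J(P)=c_0+H(P|R)+F(P),\qquad F(P):=\frac{\sigma^2}{2}\big\langle|\nabla U|^2-\Delta U,\,p\big\rangle .
\end{equation}
Moreover, $\|\Phi(p,q)\|\le2\kappa$ and $\osc F\le\kappa$. For all flows, all path laws and all $V,V'\in\cV$,
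\begin{gather}
\|\Phi(p,q)-\Phi(p',q')\|\le\kappa\max\{|p-p'|,|q-q'|\},\label{lip}\\
F(P')\le F(P)+\langle\Phi(p,p),p'-p\rangle+\tfrac\kappa2\|P'-P\|_1^2,\label{smooth}\\
\|P^V-P^{V'}\|_1^2\le H(P^V|P^{V'})+H(P^{V'}|P^V)\le\langle V'-V,p^V-p^{V'}\rangle,\label{mono}\\
\|P^V-P^{V'}\|_1\le\|V-V'\|,\qquad \|u^V-u^{V'}\|_{L^2(p^V)}\le(\sqrt2+\sigma G)\|V-V'\|.\label{stab}
\end{gather}
\end{lemma}

\begin{proof}
Expanding the square gives $J=H(P|R)+\E\int_0^1\beta_t\cdot\nabla U_t(X_t)\dd t+\frac{\sigma^2}2\langle|\nabla U|^2,p\rangle$. Apply It\^o's formula to $W(X_t-X_t')$, where $X'$ is an independent copy of $X$. Since $\nabla W$ is odd,
\[
\int(W*\pfin)\pfin-\int(W*\pin)\pin=2\,\E\int_0^1\beta_t\cdot\nabla U_t(X_t)\dd t+\sigma^2\langle\Delta U,p\rangle .
\]
This proves \eqref{cost}. The averages of $\Delta W$ over large balls tend to zero because $\nabla W$ is bounded. Hence $\|\Delta W\|_\infty\le D$, so $\|\Phi\|\le\sigma^2(D+\frac32G^2)\le2\kappa$. Also $\osc F\le\frac{\sigma^2}2(G^2+D)\le\kappa$.

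The three terms of \eqref{Phi} change by at most $\sigma^2G^2|p-p'|$, $\sigma^2\frac D2|p-p'|$ and $\sigma^2G^2(|p-p'|+|q-q'|)$. This is \eqref{lip}. The derivative of the cubic polynomial $F$ at $P$ is $\langle\Phi(p,p),\cdot\rangle$, and integrating \eqref{lip} along a segment gives \eqref{smooth}.

Adding two instances of \eqref{pyth} and using Pinsker's inequality gives \eqref{mono}. Its right side is at most $\|V-V'\|\,\|P^V-P^{V'}\|_1$. This gives the first bound in \eqref{stab}, and also $H(P^V|P^{V'})\le\|V-V'\|^2$. By Girsanov's theorem, $\frac{\sigma^2}2\|\nabla\log(f^V/f^{V'})\|^2_{L^2(p^V)}\le H(P^V|P^{V'})$, and the second bound follows.
\end{proof}

\begin{proposition}\label{prop:opt}
Problem \eqref{MFSB} has a minimizer, and each minimizer equals $P^V$ for some $V\in\Fix\cT$. The map $\cT$ is $\kappa$-Lipschitz, and $\cT\circ\cT$ sends bounded sets to relatively compact sets. In particular, $\Fix\cT$ is compact.
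\end{proposition}

\begin{proof}
Sublevel sets of $H(\cdot|R)$ are weakly compact, and $F$ is bounded and weakly continuous. So a minimizer $P$ exists. Put $V=\Phi(p,p)$. Convexity of $H$, \eqref{smooth} and \eqref{pyth} give, for $s\in(0,1)$,
\[
0\le J\big(P+s(P^V-P)\big)-J(P)\le-sH(P|P^V)+2\kappa s^2 .
\]
Thus $P=P^V$ and $V=\cT V$. The Lipschitz bound follows from \eqref{lip} and \eqref{stab}.

By optimality of $P^V$, we have $H(P^V|R)\le S(0)+2\|V\|$. So bounded sets of costs give tight sets of laws. If $(V_n)$ is bounded, then along a subsequence $P^{V_n}$ converges weakly to some $P$. The kernels in \eqref{Phi} are bounded and continuous, so $Z_n:=\cT V_n$ converges to $Z:=\Phi(p,p)$ boundedly and locally uniformly. By tightness, $\langle Z-Z_n,p^{Z_n}-p^Z\rangle\to0$. Now \eqref{mono} and \eqref{lip} give $\|\cT Z_n-\cT Z\|\to0$. Finally, $\Fix\cT$ is closed, bounded and equal to its image under $\cT\circ\cT$.
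\end{proof}

\section{Schr\"odinger System and its Solution}
\subsection{Hopf--Cole Transform}
Write $Q_t(\xi,p)(x):=-\int\nabla\log\xi_t(y)\cdot\nabla W(x-y)\,p_t(y)\dd y$ and $U=W*p$. The Hopf--Cole transform of \cite{ECH} turns the optimality conditions of \cite{BCGL} into the \emph{mean-field Schr\"odinger system}
\begin{subequations}\label{sys}
\begin{align}
\partial_t\varphi-\sigma^2\nabla U\cdot\nabla\varphi+\tfrac{\sigma^2}2\Delta\varphi&=\sigma^2Q\varphi,\label{sysa}\\
-\partial_t\hat\varphi-\sigma^2\nabla U\cdot\nabla\hat\varphi+\tfrac{\sigma^2}2\Delta\hat\varphi&=\sigma^2\hat Q\hat\varphi,\label{sysb}\\
e^{-2U_0}\varphi_0\hat\varphi_0=\pin,\qquad e^{-2U_1}\varphi_1\hat\varphi_1&=\pfin,\label{sysc}\\
Q=Q(\varphi,p),\qquad\hat Q=Q(\hat\varphi,p),\qquad p&=e^{-2U}\varphi\hat\varphi,\label{sysd}
\end{align}
\end{subequations}
with control $u=\sigma\nabla\log\varphi$. We split the weight $e^{-2U}$ equally between the two factors. This is a time-dependent form of the classical ground-state transformation.

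\begin{lemma}\label{lem:gauge}
Let $p$ be a flow such that $U=W*p$ is absolutely continuous in $t$. Suppose that $\partial_tU$, $Q$ and $\hat Q$ belong to $L^1_tL^\infty_x$. In the variables $(f,\hat f):=e^{-U}(\varphi,\hat\varphi)$, equations \eqref{sysa}--\eqref{sysc} become \eqref{linear}, with cost $V$ in the equation for $f$ and cost $\hat V$ in the equation for $\hat f$, where
\begin{equation}\label{gauge}
V=\sigma^2Q+\tfrac{\sigma^2}2(|\nabla U|^2-\Delta U)-\partial_tU,\qquad
\hat V=\sigma^2\hat Q+\tfrac{\sigma^2}2(|\nabla U|^2-\Delta U)+\partial_tU .
\end{equation}
\end{lemma}

\begin{proof}
Let $X_s=x+\sigma(B_s-B_t)$. The formulas of Feynman--Kac and Girsanov give
\[
\varphi_t(x)=\E\Big[\varphi_1(X_1)\exp\Big(-\int_t^1\nabla U\cdot\mathrm dX-\int_t^1\big(\tfrac{\sigma^2}2|\nabla U|^2+\sigma^2Q\big)\Big)\Big].
\]
By A1--A2, the Hessian of $U$ is bounded and jointly continuous. It\^o's formula, applied after mollifying $U$ in time, gives
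\[
\int_t^1\nabla U\cdot\mathrm dX=U_1(X_1)-U_t(x)-\int_t^1\big(\partial_sU+\tfrac{\sigma^2}2\Delta U\big).
\]
Hence $f_t(x)=\E[f_1(X_1)e^{-\int_t^1V}]$. Reversing time gives the claim for $\hat f$.
\end{proof}

\subsection{Generalized Sinkhorn Algorithms}\label{sec:alg}
We recall the algorithm of \cite{ECH}. As in the analysis there, the innermost Sinkhorn loop is taken to return the exact solution of its linear problem, up to constant factors.

\begin{center}\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1} (Mean-field Sinkhorn \cite{ECH}). Given $(p,\varphi,\hat\varphi)$, one outer step is as follows.
\begin{enumerate}[nosep]
\item Set $U=W*p$.
\item For $j=0,\dots,N_2$: set $Q=Q(\varphi,p)$ and $\hat Q=Q(\hat\varphi,p)$, solve \eqref{sysa}--\eqref{sysc} by Sinkhorn's iteration, and overwrite $(\varphi,\hat\varphi)$.
\item Set $\alpha_t=\int e^{-2U_t}\varphi_t\hat\varphi_t\dd x$, and overwrite $p_t$ with $\alpha_t^{-1}e^{-2U_t}\varphi_t\hat\varphi_t$.
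\end{enumerate}
\end{minipage}}\end{center}

The two costs in \eqref{gauge} differ in general. They agree exactly when $\partial_tU=\frac{\sigma^2}2(Q-\hat Q)$. The next result shows that the choice $N_2=0$ conserves this identity. For $V\in\cV$, and $q$ a flow or $0$, define the triple
\[
\bs(V,q):=\big(p^V,\ e^{W*q}f^V,\ e^{W*q}\hat f^V\big).
\]
The initialization recommended in \cite{ECH} is the classical bridge $\bs(0,0)$.

\begin{proposition}\label{prop:inv}
One outer step of Algorithm~1 with $N_2=0$ maps $\bs(V,q)$ to $\bs(\Phi(p^V,q),p^V)$, and $\alpha_t=1$ for all $t$. If $V\in\Fix\cT$, then $\bs(V,p^V)$ solves \eqref{sys}.
\end{proposition}

\begin{proof}
Drop the superscript $V$. By Proposition~\ref{prop:SB}(iii), $Q(f,p)$ and $Q(\hat f,p)$ lie in $L^2_tL^\infty_x$. Apply It\^o's formula to $W(x-X_t)$ under $P^V$, forward and backward in time, and take expectations:
\[
\partial_tU=\sigma^2Q(f,p)+\tfrac{\sigma^2}2\Delta U,\qquad-\partial_tU=\sigma^2Q(\hat f,p)+\tfrac{\sigma^2}2\Delta U .
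\]
Since $(\varphi,\hat\varphi)=e^{W*q}(f,\hat f)$, both $\sigma^2(Q(\varphi,p)-Q(f,p))$ and $\sigma^2(Q(\hat\varphi,p)-Q(\hat f,p))$ equal the last term of \eqref{Phi}, sign included. On substituting in \eqref{gauge}, the terms $Q(f,p)$ and $Q(\hat f,p)$ cancel, and both costs equal $V^+:=\Phi(p,q)$. Step~2 therefore returns $e^U(f^{V^+},\hat f^{V^+})$. So $e^{-2U}\varphi\hat\varphi=p^{V^+}$, which has unit mass. If $V\in\Fix\cT$ and $q=p$, the step reproduces its input, and this is \eqref{sys}.
\end{proof}

The cancellation removes the gradients of the unknown factors from the iteration. This is why no bounds on them are needed. It also shows which quantity to damp.

\begin{center}\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 2} (Damped mean-field Sinkhorn). Fix $\theta\in(0,1]$ and $V^0\in\cV$. For $k=0,1,\dots$:
\begin{enumerate}[nosep]
\item Solve \eqref{linear} with $V=V^k$ by Sinkhorn's iteration, and set $p^k=f\hat f$.
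\item Output the triple $\bs^k=\bs(V^k,p^k)$ and the control $u^k=u^{V^k}$.
\item Set $V^{k+1}=(1-\theta)V^k+\theta\,\Phi(p^k,p^k)$.
\end{enumerate}
\end{minipage}}\end{center}

By Lemma~\ref{lem:gauge}, this is Algorithm~1 with $N_2=0$ and two changes. The factors are rescaled after each step so that $p=e^{-2W*p}\varphi\hat\varphi$. The term $(1-\theta)\sigma^{-2}(V^k-\cT V^k)$ is added to both reaction coefficients.

\subsection{Convergence Analysis}
For $\Omega\subset\R^d$, the Hilbert metric is $d_H(g,h)=\osc_\Omega\log(g/h)$. At $t=0,1$, ratios are taken on the common positivity set. For triples we use
\[
d_\Omega(\bs,\bs'):=\sup_t\big[d_H(p_t,p_t')+d_H(\varphi_t,\varphi_t')+d_H(\hat\varphi_t,\hat\varphi_t')\big],
\]
which dominates both metrics used in \cite{ECH}. Some conclusions need the following condition on the data.
\begin{enumerate}[label=\textbf{B}]
\item Either (a) $\pin$ and $\pfin$ have compact support, or (b) each is a nondegenerate Gaussian density times the exponential of a Lipschitz function.
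\end{enumerate}
Case (b) contains all finite Gaussian mixtures whose components share a covariance.

The next lemma proves stability of the factors, which is a hypothesis in \cite{ECH}. For compact supports, the use of the implicit function theorem goes back to \cite{CL,CPT}. For case (b) we adapt a coupling argument from \cite{HM}.

\begin{lemma}\label{lem:an}
Under B, the map $V\mapsto P^V$ is real analytic from $\cV$ to the space of signed measures with norm $\|\cdot\|_1$. For each $V^\star\in\cV$ and each compact $\Omega$, there is $C$ such that
\begin{equation}\label{hilb}
d_\Omega\big(\bs(V,q),\bs(V^\star,q^\star)\big)\le C\big(\|V-V^\star\|+|q-q^\star|\big)
\end{equation}
for all $V$ near $V^\star$ and all flows $q,q^\star$.
\end{lemma}

\begin{proof}
Let $\E^\star$ denote expectation under $P^{V^\star}$, and let $\pi$ be the law of $(X_0,X_1)$. Define $c(x,y)$ by $e^{-c(x,y)}=\E[e^{-\int_0^1V^\star}]$, the expectation being over the Brownian bridge from $x$ to $y$. Then $|c|\le\|V^\star\|$.

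\emph{Step 1: conditional laws.} We claim that, for suitable Euclidean norms on the two copies of $\R^d$, there is a matrix $M$ of norm $\rho<1$ such that
\begin{equation}\label{cond}
\sup_x\int e^{|y-Mx|}\pi(\mathrm dy|x)<\infty,\qquad
\sup_{|x-x'|\le r}\|\pi(\cdot|x)-\pi(\cdot|x')\|_1<2\quad\forall r>0.
\end{equation}
Here $x,x'$ range over $\{\pin>0\}$. We claim the same with the endpoints exchanged.

In case (a), the kernel $e^{-|x-y|^2/2\sigma^2-c(x,y)}$ lies between positive constants on the supports. The marginal constraints then force $\mathrm d\pi/\mathrm d(\pin\otimes\pfin)$ to lie between positive constants. So \eqref{cond} holds with $M=0$.

In case (b), we first show that $c$ is Lipschitz. The identity $e^{-\int_0^1V^\star}=1-\int_0^1V^\star_t(X_t)e^{-\int_t^1V^\star}\dd t$ and the Markov property give
\[
e^{-c(x,y)}=1-\int_0^1\E\,g_t(X_t,y)\dd t,\qquad X_t\sim\mathsf N\big((1-t)x+ty,\ \sigma^2t(1-t)I\big),
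\]
where $g$ is bounded and does not depend on $x$. As a function of $x$, this Gaussian law is Lipschitz in $\|\cdot\|_1$ with constant $\sigma^{-1}\sqrt{(1-t)/t}$, which is integrable in $t$. So $c$ is Lipschitz in $x$, and by symmetry in $y$.

Write $\pin=\gamma_0e^{\ell_0}$ and $\pfin=\gamma_1e^{\ell_1}$, with $\gamma_i$ centered Gaussian and $\ell_i$ Lipschitz. The endpoint law $\Gamma$ of the classical bridge between $\gamma_0$ and $\gamma_1$ is a nondegenerate Gaussian \cite{JMPC}. Under $\Gamma$, we have $X_1=MX_0+\xi$ and $X_0=M'X_1+\xi'$, with Gaussian $\xi,\xi'$ independent of $X_0,X_1$ respectively. Use the norms that make $\gamma_0,\gamma_1$ standard. Then $\|M\|=\|M'\|=\rho<1$, by nondegeneracy. The measure $e^{a(x)+b(y)-c(x,y)}\Gamma$ has marginals $\pin,\pfin$ if and only if
\[
a(x)=\ell_0(x)-\log\E\,e^{(b-c(x,\cdot))(Mx+\xi)},\qquad b(y)=\ell_1(y)-\log\E\,e^{(a-c(\cdot,y))(M'y+\xi')} .
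\]
Each right side sends $L$-Lipschitz functions to $(\rho L+C)$-Lipschitz functions. For large $L$, their composition is therefore a continuous self-map of the $L$-Lipschitz functions modulo constants. This set is convex, and compact for locally uniform convergence. The Schauder--Tychonoff theorem gives Lipschitz $a,b$ that solve the first equation, and the second up to a constant. The constant vanishes because the two marginals have equal mass. By Proposition~\ref{prop:SB}(ii),
\begin{equation}\label{pi}
\pi=e^{a(x)+b(y)-c(x,y)}\,\Gamma .
\end{equation}
Given $X_0=x$, the law of $z=X_1-Mx$ thus has density between $C^{-1}e^{-C|z|}$ and $Ce^{C|z|}$ relative to the law of $\xi$, uniformly in $x$. The upper bound gives the first part of \eqref{cond}, and the lower bound gives the second.

\emph{Step 2: contraction.} Let $\mathcal E_0,\mathcal E_1$ be the Banach spaces of Borel functions on $\{\pin>0\}$ and $\{\pfin>0\}$, modulo constants, with finite norm
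\[
[g]:=\sup_{z,z'}\frac{|g(z)-g(z')|}{1+\epsilon|z-z'|}.
\]
We show that $K_0g(x):=\int g\dd\pi(\cdot|x)$ has norm less than one from $\mathcal E_1$ to $\mathcal E_0$, for small $\epsilon>0$. Put $s=|x-x'|$, and let $(Y,Y')$ be a maximal coupling of $\pi(\cdot|x)$ and $\pi(\cdot|x')$. By \eqref{cond}, $\E|Y-Y'|\le\rho s+C$. Hence
\[
|K_0g(x)-K_0g(x')|\le[g]\,\big(\mathbb P(Y\ne Y')+\epsilon(\rho s+C)\big).
\]
Fix $\rho'\in(\rho,1)$ and $r=C/(\rho'-\rho)$. For $s\ge r$, the last factor divided by $1+\epsilon s$ is at most $(1+\epsilon\rho'r)/(1+\epsilon r)<1$. For $s\le r$, we have $\mathbb P(Y\ne Y')\le1-\delta$ for some $\delta>0$. The quotient is then at most $\max\{1-\delta+\epsilon C,\rho\}$, which is less than one if $\epsilon C<\delta$. The reverse conditional expectation $K_1:\mathcal E_0\to\mathcal E_1$ is handled in the same way.

\emph{Step 3: analyticity.} For $\eta\in\cV$, consider the following equations for $(g_0,g_1)\in\mathcal E_0\times\mathcal E_1$:
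\begin{equation}\label{ift}
g_0+\log\E^\star\big[e^{g_1(X_1)-\int_0^1\eta}\,\big|\,X_0=\cdot\big]=0,\qquad
g_1+\log\E^\star\big[e^{g_0(X_0)-\int_0^1\eta}\,\big|\,X_1=\cdot\big]=0 .
\end{equation}
The first logarithm equals $K_0g_1+\log\E^\star[e^Z|X_0=\cdot]$, where $Z=g_1(X_1)-K_0g_1(X_0)-\int_0^1\eta$. The variable $Z$ is linear in $(g_1,\eta)$ and satisfies
\[
|Z|\le C([g_1]+\|\eta\|)(1+|X_1-MX_0|).
\]
By \eqref{cond}, the power series $\sum_n\E^\star[Z^n|X_0=\cdot]/n!$ converges normally in the supremum norm for small $(g_1,\eta)$. It equals $1$ at the origin, so its logarithm is analytic with values in the bounded functions. These map continuously into $\mathcal E_0$. The second equation is symmetric.

The left side of \eqref{ift} is thus analytic near the origin. Its derivative in $(g_0,g_1)$ there is $(g_0+K_0g_1,\,g_1+K_1g_0)$, which is invertible by Step~2. The analytic implicit function theorem \cite[Sec.~15]{Dei} gives an analytic solution with $[g_0]+[g_1]\le C\|\eta\|$. Choose representatives of mean zero. After normalization, $e^{g_0(X_0)+g_1(X_1)-\int_0^1\eta}P^{V^\star}$ lies in $\Pi$. By Proposition~\ref{prop:SB}(ii), it equals $P^{V^\star+\eta}$. Since $|g_i(z)|\le C[g_i](1+|z|)$ and the marginals have exponential moments, this measure is analytic in $\eta$.

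\emph{Step 4: the Hilbert metric.} Up to a constant factor,
\[
f^{V^\star+\eta}_t(x)/f^{V^\star}_t(x)=\E^\star\big[e^{g_1(X_1)-\int_t^1\eta}\,\big|\,X_t=x\big].
\]
For small $\eta$, Jensen's inequality bounds the modulus of the logarithm of the right side by $C\|\eta\|\log\E^\star[e^{1+|X_1|}|X_t=x]$. We check that this expectation is bounded for $t\in[0,1]$ and $x\in\Omega$. This is clear in case (a), and for $t=1$. In case (b), let $\Lambda$ be the inverse covariance of $\xi$. By \eqref{pi}, the conditional law of $X_1$ is, up to a factor $e^{\pm2\|V^\star\|}$, a Gaussian tilted by $e^b$. This Gaussian has inverse covariance $\Lambda+\frac{t}{\sigma^2(1-t)}I$ and mean $((1-t)\sigma^2\Lambda+tI)^{-1}x$. Its mean and covariance are bounded and $b$ is Lipschitz, which gives the bound. The factor $\hat f$ is symmetric. Finally, $p=f\hat f$ and $\osc_\Omega W*(q_t-q_t^\star)\le G\operatorname{diam}(\Omega)\,|q-q^\star|$. This proves \eqref{hilb}.
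\end{proof}

We first treat Algorithm~1 (Theorems~\ref{thm:weak} and \ref{thm:nested}), and then Algorithm~2 at arbitrary strength (Theorems~\ref{thm:descent} and \ref{thm:main}). We write $\bs^k$ for the triple after $k$ outer steps and $P^k=P^{V^k}$. For $V^\star\in\Fix\cT$, we write $P^\star=P^{V^\star}$ and $\bs^\star=\bs(V^\star,p^{V^\star})$.

\begin{theorem}\label{thm:weak}
Let $\kappa<1$. Then $\cT$ has a unique fixed point $V^\star$, and $P^\star$ is the unique solution of \eqref{MFSB}. Start Algorithm~1 with $N_2=0$ from any triple $\bs(V^0,q)$. Then $\bs^k=\bs(V^k,p^{k-1})$ for $k\ge1$, with
\[
\|P^k-P^\star\|_1\le\|V^k-V^\star\|\le4\kappa^{k/2}.
\]
If B holds, then also $d_\Omega(\bs^k,\bs^\star)=O(\kappa^{k/2})$ for every compact $\Omega$.
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:opt} and Banach's fixed point theorem. By Proposition~\ref{prop:inv}, $V^{k+1}=\Phi(p^k,p^{k-1})$, where $p^{-1}=q$. Put $e_k=\|V^k-V^\star\|$. Then $e_1,e_2\le4\kappa$ because $\|\Phi\|\le2\kappa$. By \eqref{lip} and \eqref{stab}, $e_{k+1}\le\kappa\max\{e_k,e_{k-1}\}$ for $k\ge2$. Induction gives $e_k\le4\kappa^{k/2}$. The other bounds follow from \eqref{stab} and \eqref{hilb}.
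\end{proof}

Every potential admitted by \cite[Theorem 1]{ECH}, with norms taken over $\R^d$, satisfies $\kappa<1$. Indeed, that theorem requires $\|W\|_\infty<\frac14$ and $\sigma^2\|\Delta W\|_\infty<1/e$. The Landau-type inequality\footnote{Take the odd part of $W$ with respect to any hyperplane, say $x_1=0$. By the maximum principle on the slab $0<x_1<h$, it is bounded in modulus by $\|W\|_\infty x_1/h+\|\Delta W\|_\infty x_1(h-x_1)/2$. Divide by $x_1$, let $x_1\to0$, and optimize over $h$.} $G^2\le2\|W\|_\infty\|\Delta W\|_\infty$ then gives $\kappa<5/(2e)<1$.

Further passes of the intermediate loop need not conserve the identity behind Proposition~\ref{prop:inv}. For weak interaction we can still prove convergence from conditions on the data alone. This includes the case $N_2=\infty$ analyzed in \cite{ECH}.

\begin{theorem}\label{thm:nested}
Let $\pin,\pfin$ have compact support. There is $\epsilon>0$, depending only on $\sigma,\pin,\pfin$, with the following property. If $\|W\|_\infty+G+D\le\epsilon$, then $\kappa<1$, and for every $N_2\in\{0,1,\dots,\infty\}$, Algorithm~1 started from the classical bridge is well defined and satisfies $d_{\R^d}(\bs^k,\bs^\star)=O(2^{-k/2})$.
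\end{theorem}

\begin{proof}
Here $\epsilon\le1$, and constants $C$ depend only on $\sigma,\pin,\pfin$. Consider pairs of costs $\bV=(V,\hat V)$ with
\[
|\bV|:=\int_0^1\big(\|V_t\|_\infty+\|\hat V_t\|_\infty\big)\dd t\le1 .
\]
On the supports, their Feynman--Kac kernels over $[0,1]$ lie between fixed positive constants. By Birkhoff's theorem \cite{Bir,CGP}, the Sinkhorn sweep is a uniform contraction in $d_H$. Let $(f,\hat f)[\bV]$ be its projective limit, and let $p[\bV]_t$ be $f_t\hat f_t$ normalized. Replacing $\bV$ by $\bV'$ changes each kernel by a factor within $e^{\pm\delta}$, where $\delta=|\bV-\bV'|$. The fixed point of the sweep therefore moves by at most $C\delta$, and
\begin{equation}\label{n1}
\sup_t\big[d_H(f_t,f_t')+d_H(\hat f_t,\hat f_t')\big]\le C\delta\quad\text{on }\R^d .
\end{equation}
Let $P^\circ,p^\circ,f^\circ$ refer to the classical bridge, $\bV=0$. By \eqref{n1}, we have $p[\bV]\le Cp^\circ$, and $p[\bV]$ and $p[\bV']$ differ pointwise by at most $C\delta p^\circ$.

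We next bound gradients, first for bounded costs. Put $h=f/f^\circ$, scaled so that $\int h_1\pfin=1$. Then $C^{-1}\le h\le C$ and $\|h-h'\|\le C\delta$. Under $P^\circ$, the process $h_t(X_t)e^{-\int_0^tV}$ is a bounded martingale with differential $\sigma e^{-\int_0^tV}\nabla h\cdot\mathrm dB$. Apply It\^o's isometry to this martingale, and to its difference with the one for $\bV'$. This gives $\|\nabla h\|_{L^2(p^\circ)}\le C$ and $\|\nabla h-\nabla h'\|_{L^2(p^\circ)}\le C\delta$. Since $\nabla\log f^\circ\in L^2(p^\circ)$,
\begin{equation}\label{n2}
\|\nabla\log f\|_{L^2(p^\circ)}\le C,\qquad\|\nabla\log f-\nabla\log f'\|_{L^2(p^\circ)}\le C\delta,
\end{equation}
and likewise for $\hat f$. With $Z=V-\hat V$, the two equations give $\partial_t(f\hat f)=\frac{\sigma^2}2\nabla\cdot(f\nabla\hat f-\hat f\nabla f)+Zf\hat f$. For $p=p[\bV]$, it follows that
\begin{equation}\label{n3}
\partial_t(W*p_t)=\tfrac{\sigma^2}2\big(Q_t(f,p)-Q_t(\hat f,p)\big)+W*\Big(\big(Z_t-{\textstyle\int}Z_tp_t\big)p_t\Big).
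\end{equation}
Truncations converge in $|\cdot|$, so \eqref{n2} and \eqref{n3} extend to all $|\bV|\le1$.

Consider a pass of the intermediate loop with frozen density $p=p[\bV_1]$ and current factors $e^{W*q}(f,\hat f)[\bV]$. Here $q=p[\bV_2]$, except that $q=0$ in the very first pass. By Lemma~\ref{lem:gauge}, the pass returns $e^{W*p}(f,\hat f)[\Theta]$, where the pair $\Theta=\Theta(\bV,\bV_1,\bV_2)$ is given by \eqref{gauge} and \eqref{n3}. Every term of $\Theta$ contains a factor $W$, $\nabla W$ or $\Delta W$. Moreover, $\|Q_t(f,p)\|_\infty\le G\int|\nabla\log f_t|p_t$, and $Q$ is bilinear in $(\nabla\log f,p)$. By \eqref{n1}, \eqref{n2} and the Cauchy--Schwarz inequality, $|\Theta|\le C\epsilon$, and $\Theta$ is $C\epsilon$-Lipschitz for the maximum of the three distances.

Choose $\epsilon$ so that $C\epsilon\le\frac12$ and $\kappa\le\frac14$. All iterates then stay in the unit ball. This ball contains $\bV^\star=(V^\star,V^\star)$, and $\Theta(\bV^\star,\bV^\star,\bV^\star)=\bV^\star$ by the proof of Proposition~\ref{prop:inv}. Let $\bV^k$ be the pair after $k\ge1$ outer steps. The next pass gives $\Theta(\bV^k,\bV^k,\bV^{k-1})$, and later passes apply the contraction $\Theta(\cdot,\bV^k,\bV^k)$. So the intermediate loop converges, and for every $N_2$,
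\[
|\bV^{k+1}-\bV^\star|\le\tfrac12\max\big\{|\bV^k-\bV^\star|,\ |\bV^{k-1}-\bV^\star|\big\}.
\]
The claim follows from \eqref{n1} and $\|W*(q-q')\|\le\|W\|_\infty|q-q'|$.
\end{proof}

From now on, $\kappa$ is arbitrary. Write $\cN(V):=V-\cT V$ for the residual and $J_{\min}$ for the optimal cost.

\begin{theorem}\label{thm:descent}
Let $\theta\in(0,1]$ satisfy $\theta<2/(1+\kappa)$, and let $V^0\in\cV$. Every pair $(u^k,p^k)$ produced by Algorithm~2 is feasible for \eqref{MFSB}, its cost is nonincreasing in $k$, and $\operatorname{dist}(V^k,\Fix\cT)\to0$. For $V^0=0$ and $\theta=1/(1+\kappa)$,
\begin{equation}\label{res}
\min_{k<n}\|\cN(V^k)\|^2\le\frac{2\kappa^2(1+\kappa)(2+\kappa)}{n}.
\end{equation}
If $W$ is a positive definite function and $3\sigma^2G^2<1$, then \eqref{MFSB} has a unique solution and $P^k$ converges to it in $\|\cdot\|_1$, however large $D$ is.
\end{theorem}

\begin{proof}
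Feasibility was noted before Lemma~\ref{lem:est}. Put
\[
\delta_k=\|P^{k+1}-P^k\|_1,\qquad r_k=\|\cN(V^k)\|,\qquad c_\theta=\frac1\theta-\frac{1+\kappa}2>0 .
\]
The update says that $\cT V^k=V^{k+1}+(\frac1\theta-1)(V^{k+1}-V^k)$. By \eqref{cost} and \eqref{smooth},
\begin{align*}
J(P^{k+1})-J(P^k)\le{}&\big[H(P^{k+1}|R)-H(P^k|R)+\langle V^{k+1},p^{k+1}-p^k\rangle\big]\\
&+(\tfrac1\theta-1)\langle V^{k+1}-V^k,p^{k+1}-p^k\rangle+\tfrac\kappa2\delta_k^2 .
\end{align*}
The square bracket is at most $-\frac12\delta_k^2$, by \eqref{pyth} and Pinsker's inequality. The pairing in the second line is at most $-\delta_k^2$, by \eqref{mono}. Hence $J(P^{k+1})\le J(P^k)-c_\theta\delta_k^2$.

Next, $\cN(V^{k+1})=(1-\theta)\cN(V^k)+\cT V^k-\cT V^{k+1}$, so $r_{k+1}\le(1-\theta)r_k+\kappa\delta_k$. By convexity, $r_{k+1}^2\le(1-\theta)r_k^2+\kappa^2\delta_k^2/\theta$. With $\omega=c_\theta\theta/\kappa^2$, we obtain
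\begin{equation}\label{lyap}
L_k-L_{k+1}\ge\omega\theta\,r_k^2,\qquad L_k:=J(P^k)+\omega r_k^2 .
\end{equation}
Summing gives
\[
\sum_{k\ge0}r_k^2\le\frac{r_0^2}\theta+\frac{\kappa^2\,(J(P^{V^0})-J_{\min})}{c_\theta\theta^2}.
\]
If $V^0=0$, then $r_0\le2\kappa$ and $J(P^{V^0})-J_{\min}\le\osc F\le\kappa$. This proves \eqref{res}.

In general, $(V^k)$ is bounded and $\|V^k-\cT(\cT V^k)\|\le(1+\kappa)r_k\to0$. By Proposition~\ref{prop:opt}, $(V^k)$ is relatively compact. Its cluster points lie in $\Fix\cT$ because $r_k\to0$.

Finally, if $W$ is positive definite, then so is $-\Delta W$, by Bochner's theorem. Let $V,V'\in\Fix\cT$. The middle term of \eqref{Phi} then makes a nonpositive contribution to the right side of \eqref{mono}. The other two terms give $\|P^V-P^{V'}\|_1^2\le3\sigma^2G^2\|P^V-P^{V'}\|_1^2$. So $\Fix\cT$ is a single point when $3\sigma^2G^2<1$. Proposition~\ref{prop:opt} and \eqref{stab} finish the proof.
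\end{proof}

Theorem~\ref{thm:descent} still allows the iterates to drift along a continuum of solutions. Our main result excludes this, with no nondegeneracy assumption.

\begin{theorem}\label{thm:main}
Assume B. Let $\kappa$ be arbitrary, and let $\theta\in(0,1]$ satisfy $\theta<2/(1+\kappa)$. For every $V^0\in\cV$, Algorithm~2 converges to some $V^\star\in\Fix\cT$, and $\bs^\star$ solves \eqref{sys}. There are $\tau\in(0,\frac12]$ and $\lambda\in(0,1)$ such that, for every compact $\Omega$,
\[
\|V^k-V^\star\|+\|P^k-P^\star\|_1+\|u^k-u^{V^\star}\|_{L^2(p^k)}+d_\Omega(\bs^k,\bs^\star)=
\begin{cases}O(\lambda^k),&\tau=\frac12,\\ O\big(k^{-\tau/(1-2\tau)}\big),&\tau<\frac12.\end{cases}
\]
One can take $\tau=\frac12$ if $1$ is not an eigenvalue of $\cT'(V^\star)$. Moreover, there is $\epsilon_0>0$, independent of $V^0$ and $\theta$, such that $P^\star$ is a global minimizer whenever some iterate has cost below $J_{\min}+\epsilon_0$.
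\end{theorem}

\begin{proof}
Let $V^\star\in\Fix\cT$ be a cluster point of $(V^k)$, and put $\cJ(V):=J(P^V)$.

\emph{Step 1: the reduced cost.} By minimality, $\langle\eta,p^{V+\eta}\rangle\le S(V+\eta)-S(V)\le\langle\eta,p^V\rangle$. So $S'(V)=\langle\cdot,p^V\rangle$. By Lemma~\ref{lem:an}, the maps $S$, $\cT$ and $\cJ=c_0+S(V)-\langle V,p^V\rangle+F(P^V)$ are analytic. Differentiating gives $\cJ'(V)\eta=-\langle\cN(V),\dot p\rangle$, where $\dot p$ is the derivative of $p^V$ in the direction $\eta$. By \eqref{stab},
\begin{equation}\label{grad}
\|\cJ'(V)\|\le\|\cN(V)\| .
\end{equation}

\emph{Step 2: a {\L}ojasiewicz inequality.} Let $K=\cT'(V^\star)$. Then $K^2$ is the derivative of the compact map $\cT\circ\cT$ at $V^\star$, so it is a compact operator \cite[Sec.~8]{Dei}. For $s\in[0,1]$, the operator $I+sK$ inverts $I-sK$ modulo compact operators. Hence $I-sK$ is Fredholm, and its index is zero by continuity in $s$. Choose a finite-rank operator $A$ such that $I-K+A$ is invertible. We can take $A=0$ if $I-K$ is injective.

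The map $\Psi(V):=\cN(V)+A(V-V^\star)$ has an analytic local inverse near $V^\star$. The function $j(z):=\cJ(\Psi^{-1}(z))$ is therefore analytic near $0$ in the finite-dimensional range of $A$. By the inequality of {\L}ojasiewicz \cite{Loj}, there is $\tau\in(0,\frac12]$ such that $|j(z)-j(0)|^{1-\tau}\le C|\nabla j(z)|$ near $0$. If $A=0$, this holds trivially with $\tau=\frac12$.

For $V$ near $V^\star$, put $z=A(V-V^\star)$ and $\bar V=\Psi^{-1}(z)$. Since $\Psi(V)-\Psi(\bar V)=\cN(V)$, we have $\|V-\bar V\|\le C\|\cN(V)\|$. As $\cN$ is Lipschitz, $\|\cN\|\le C\|\cN(V)\|$ on the segment from $V$ to $\bar V$. Then \eqref{grad} gives $|\cJ(V)-j(z)|\le C\|\cN(V)\|^2$ and $|\nabla j(z)|\le C\|\cN(V)\|$. Since $2(1-\tau)\ge1$, it follows that
\begin{equation}\label{LS}
|\cJ(V)-\cJ(V^\star)|^{1-\tau}\le C\|\cN(V)\|
\end{equation}
on a ball of some radius $\varrho$ around $V^\star$.

\emph{Step 3: finite length.} By \eqref{lyap}, $\ell_k:=L_k-\cJ(V^\star)$ is nonincreasing. It tends to zero because $V^\star$ is a cluster point. If some $\ell_k$ vanishes, then $r_k=0$ and the sequence is stationary. Otherwise, whenever $V^k$ lies in the ball, \eqref{LS} gives $\ell_k^{1-\tau}\le Cr_k$. Concavity and \eqref{lyap} then yield
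\[
\ell_k^\tau-\ell_{k+1}^\tau\ge\tau\ell_k^{\tau-1}\,\omega\theta r_k^2\ge c\,\theta r_k=c\,\|V^{k+1}-V^k\|
\]
for some $c>0$. Choose $k_0$ with $\|V^{k_0}-V^\star\|+\ell_{k_0}^\tau/c<\varrho$. By induction, all later iterates stay in the ball and their steps are summable. Thus $V^k\to V^\star$, with $\|V^k-V^\star\|\le\ell_k^\tau/c$ for $k\ge k_0$.

\emph{Step 4: rates and optimality.} For $k\ge k_0$, we have $\ell_k-\ell_{k+1}\ge c'\ell_k^{2-2\tau}$ with $c'>0$. If $\tau=\frac12$, then $\ell_k$ decays geometrically. Otherwise, convexity of $s\mapsto s^{2\tau-1}$ gives $\ell_{k+1}^{2\tau-1}-\ell_k^{2\tau-1}\ge(1-2\tau)c'$, so $\ell_k=O(k^{-1/(1-2\tau)})$. This proves the rate for $V^k$. The other rates follow from \eqref{stab} and \eqref{hilb}, and $\bs^\star$ solves \eqref{sys} by Proposition~\ref{prop:inv}.

The proof of \eqref{LS} applies at every point of $\Fix\cT$. So $\cJ$ is locally constant on this compact set, and takes finitely many values there. The smallest is $J_{\min}$. Let $\epsilon_0$ be the gap to the next value, or $1$ if there is none. The last claim follows because the cost is nonincreasing.
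\end{proof}

Thus the interaction strength only limits the step size, and the explicit choice $\theta=1/(1+\kappa)$ always works. For $\kappa\ge1$, the limit is feasible and satisfies the optimality system, but we claim global optimality only in the cases stated in Theorems~\ref{thm:descent} and \ref{thm:main}. We have not analyzed the errors caused by discretization or by truncating the innermost loop.

\section{Examples}\label{sec:ex}
The experiments in \cite{ECH} use $\sigma^2=0.5$ and $W(x)=\pm1.4\,(x^2+10^{-4})^{-1/10}$. The initial density is a mixture of two Gaussians of equal variance, and the final density is Gaussian. The contraction constant in \cite[Theorem 1]{ECH} is at least $4\|W\|_\infty>14$, so that theorem does not apply. Assumptions A1--A3 and B(b) hold. Hence Theorem~\ref{thm:main} gives convergence of Algorithm~2 for both signs of $W$ and from every $V^0$.

The next example shows that Theorem~\ref{thm:weak} fails without a smallness condition.

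\begin{proposition}
For $d=2$ and $\sigma=1$, there are an even $W\in\mathscr C_c^\infty$ and compactly supported marginals with the following property. Algorithm~1 with $N_2=0$, started from the classical bridge, satisfies $\|p^{k+1}_{1/2}-p^k_{1/2}\|_1\ge1$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Let $z_\pm(t)=2(1-t,\pm t)$. Choose an even smooth function $w$, supported within distance $\frac14$ of the four points $(\pm1,\pm1)$, such that
\[
c_\pm:=\frac18\int_0^1|\nabla w(z_\pm(t))|^2\dd t\qquad\text{satisfy}\qquad c_+=100,\quad c_-=200 .
\]
This is possible because $z_+$ and $z_-$ meet different pairs of bumps. Put $W(x)=Lw(x/L)$. Let $\pin$ be uniform on the two discs of radius $L^{-2}$ centered at $(\pm L,0)$, and let $\pfin$ be uniform on those centered at $(0,\pm L)$. Below, $o(1)$ refers to $L\to\infty$ and is uniform in $k$.

The strength $\kappa$ stays bounded as $L\to\infty$, and $\|V^k\|\le2\kappa$. So, given its endpoints, $P^k$ is a Brownian bridge reweighted by a uniformly bounded factor. A path from disc $i$ to disc $j$, with $i,j\in\{\pm1\}$, therefore has $X_t/L$ uniformly within $o(1)$ of $s_{ij}(t)=(i(1-t),jt)$, with probability $1-o(1)$. Let $m_k=P^k(ij=1)$ and $n_k=1-m_k$, and put $m_{-1}=n_{-1}=0$. The marginal constraints give mass $m_k/2$ to each route with $ij=1$, and mass $n_k/2$ to each of the other two.

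The difference $s_{ij}-s_{i'j'}$ lies on a coordinate axis, where $\nabla w=0$, unless $(i',j')=(-i,-j)$. In that case it is $\pm z_+$ if $ij=1$, and $\pm z_-$ if $ij=-1$. Also $\Delta W=O(1/L)$. By \eqref{Phi}, the integral of $V^{k+1}=\Phi(p^k,p^{k-1})$ along a route is therefore, up to $o(1)$,
\[
c_+(m_k^2+2m_km_{k-1})\quad\text{if }ij=1,\qquad c_-(n_k^2+2n_kn_{k-1})\quad\text{if }ij=-1 .
\]
On the supports, $x\cdot y=o(1)$, so the heat kernel factorizes up to a factor $e^{o(1)}$. The endpoint factors of Proposition~\ref{prop:SB}(ii) cancel in the cross ratio of the four route masses. This gives $m_0=\frac12+o(1)$ and
\[
\log\frac{m_{k+1}}{n_{k+1}}=200\,(n_k^2+2n_kn_{k-1})-100\,(m_k^2+2m_km_{k-1})+o(1).
\]
Fix $L$ large. For $k=0$, the right side is $25+o(1)$, so $m_1\ge0.99$. If $m_k\ge0.99$, it is below $-90$, so $m_{k+1}\le0.01$. If $m_k\le0.01$, it exceeds $190$, so $m_{k+1}\ge0.99$. Since $p^k_{1/2}(\{x_1x_2>0\})=m_k+o(1)$, the claim follows.
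\end{proof}

These data satisfy B(a), so Algorithm~2 converges on the same problem.

\end{document}
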